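# The Price of Meta-Learning by Adjusting Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC-Bayes meta-learning, experience reaches a new task only through a prior over hypotheses. Existing theory bounds the distance between a learned prior and the best prior. We ask how far the best prior is from the best learning algorithm, and answer the question for the classification error. When inputs do not repeat, the price is $k/m$. A suitable prior with $m$ examples matches any algorithm with $k$ examples up to this additive error, and the leading constant $1$ is optimal for $\log m\ll k\ll m$. The lower bound holds for every prior over all binary classifiers, and for every base learner that reweights the prior by a non-increasing function of the training error. When inputs repeat, the price is far higher. There are environments that an algorithm learns from a constant number of examples, while every prior, at every fixed temperature, has constant error at an arbitrarily large sample size. These gaps concern the transfer error itself, so they cannot be closed by a tighter bound or by more training tasks.

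## 1 Introduction

In the framework of Pentina & Lampert (2014) and Amit & Meir (2018), a meta-learner summarizes the observed tasks in a prior over hypotheses. A fixed base learner then combines this prior with the data of a new task. Amit and Meir showed that one such procedure adapts to quite different task environments. This raises a question about the framework itself: *can everything that is worth transferring be put into a prior?*

Their two experiments show where the difficulty lies. In the permuted-labels environment, all tasks have the same input distribution. For noise-free binary problems of this kind, the distribution of the target is an excellent prior: a draw from its posterior errs at most twice as often as the best algorithm (Haussler et al., 1994). In the permuted-pixels environment, the unlabeled images already carry information about the task, and an algorithm could use them to undo the permutation. A base learner that trades training error against distance from the prior has no direct access to this information. It sees an example only through the set of hypotheses that misclassify it.

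A prior can work around this by making deliberate mistakes. Suppose that its favored hypotheses are wrong on part of the input space. Then the corrections forced by the sample reveal which inputs fell in that part. Reading $k$ out of $m$ examples in this way costs about $k/m$ in test error. Our main result is that, in general, no prior can read them more cheaply.

We make three contributions. *(i)* We prove a lower bound of $(1-o(1))k/m$ on the transfer error of every prior, in environments that an algorithm learns almost perfectly from $k$ examples. *(ii)* We give a construction that turns any algorithm into a prior and matches this bound when inputs do not repeat. *(iii)* We prove that no comparable construction exists when inputs repeat.

**Related Work.** Later PAC-Bayes analyses of meta-learning, such as Rothfuss et al. (2021) and Riou et al. (2023), concern the estimation of a good prior from finitely many tasks. We study the error that remains when the environment is known. Zakerinia et al. (2024) observed that many meta-learning methods are not expressed through priors, and gave bounds for learning the algorithm instead. Denevi et al. (2020) showed the advantage of conditioning a quadratic regularizer on side information in linear models. Neither work gives a lower bound for arbitrary priors. Universality has been studied for a different carrier of knowledge, the initialization of gradient descent (Finn & Levine, 2018; Abbe & Sandon, 2020).

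The closest negative results are of two kinds. Livni & Moran (2020) showed that PAC-Bayes bounds can be vacuous for thresholds. That result limits the certificate and not the error, since every consistent threshold learner succeeds. Daniely & Shalev-Shwartz (2014), Asilis et al. (2024) and Hou (2026) showed that proper learning and local regularization fail on some multiclass problems. They use unbounded label sets and confine the learner's candidates to the given class. Our lower bounds use two labels, allow all classifiers, and let the prior depend on the environment and the sample size. To our knowledge, they are the first separation in transfer error between unrestricted priors and learning algorithms. Borrowed proof ideas are credited where they are used.

## 2 Preliminaries: Learning with a Prior

### 2.1 Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets with $|\mathcal Y|\ge2$. Let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal H$ be the set of all functions from $\mathcal X$ to $\mathcal Y$. A *task* is a distribution $\mathcal D$ on $\mathcal Z$, and an *environment* $\tau$ is a distribution over tasks. A task is *noise-free* if some hypothesis has zero error on it. For a sample $S\in\mathcal Z^m$, let $\ell_S(h)$ be the number of examples that $h$ misclassifies. We write
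$$
er(h,\mathcal D)=\mathbb P_{(x,y)\sim\mathcal D}\big(h(x)\ne y\big),\qquad \widehat{er}(h,S)=\ell_S(h)/m,
$$
and extend both to distributions over $\mathcal H$ by averaging. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

An *algorithm* $A$ is any map, possibly randomized, from samples to hypotheses. A *base learner* maps a sample $S$ and a prior $P$ on $\mathcal H$ to a posterior $Q(S,P)$. Their transfer errors are
$$
er_k(A,\tau)=\mathop{\mathbb E}_{\mathcal D\sim\tau}\ \mathop{\mathbb E}_{S\sim\mathcal D^k}er(A(S),\mathcal D),
\qquad
er_m(P,\tau)=\mathop{\mathbb E}_{\mathcal D\sim\tau}\ \mathop{\mathbb E}_{S\sim\mathcal D^m}er(Q(S,P),\mathcal D).
$$
A *hyper-posterior* $\mathcal Q$ is a distribution over priors, and $er_m(\mathcal Q,\tau)=\mathbb E_{P\sim\mathcal Q}\,er_m(P,\tau)$. This is the quantity bounded by Amit & Meir (2018). Finally, $\mathrm{col}_m(\tau)$ denotes the probability that two of $m$ examples from a random task have the same input.

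### 2.2 Base Learners

The *Gibbs* base learner with inverse temperature $\beta\in[0,\infty)$ is
$$
Q_\beta(S,P)(h)\propto P(h)\,e^{-\beta\ell_S(h)},
$$
and $Q_\infty$ is its limit as $\beta\to\infty$. We call a base learner *monotone* if
$$
Q(S,P)(h)=P(h)\,\varphi_{S,P}\big(\ell_S(h)\big),
$$
where $\varphi_{S,P}$ is a non-negative, non-increasing function that may depend on $S$ and $P$ in any way.

This class includes Gibbs posteriors whose temperature is tuned on the data. It also includes the minimizer, over all posteriors, of any bound that is non-decreasing in $\widehat{er}(Q,S)$ and strictly increasing in the KL divergence $D(Q\|P)$. Indeed, among the posteriors with at most a given empirical error, the unique one closest to $P$ is a Gibbs posterior.

A prior over the weights of a network induces a prior on $\mathcal H$, and reweighting by the training error commutes with this map. Our lower bounds therefore apply to every architecture.

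## 3 The Price of a Prior

This section states the results. The constructions are described in Section 4, and the proofs are in the supplementary material.

### 3.1 Upper Bound

**Theorem 1 (Simulation by a prior).** *Let $1\le k\le m$, let $\eta\in(0,1)$, and let $A$ be an algorithm. There are a hyper-posterior $\mathcal Q$ and a number $\beta_0=O\big(m^4\eta^{-1}\log(|\mathcal Z|/\eta)\big)$ such that, for every environment $\tau$ and every Gibbs base learner with $\beta\ge\beta_0$,*
$$
er_m(\mathcal Q,\tau)\ \le\ er_k(A,\tau)+\frac{k}{m+1}+\mathrm{col}_{m+1}(\tau)+\eta. \tag{1}
$$

The labels may be noisy, and the size of the input space does not appear in (1). The hyper-posterior does not depend on $\tau$. Thus a meta-learner that outputs an algorithm can be converted into one that outputs a hyper-posterior, with no further training tasks. For a given $\tau$, averaging shows that a single prior also satisfies (1).

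### 3.2 Matching Lower Bound

The term $k/(m+1)$ is costly. Even if $A$ is almost perfect after $k$ examples, (1) asks for about $k/\varepsilon$ examples to reach error $\varepsilon$. Our main theorem shows that this term is necessary, including its constant.

**Theorem 2 (The price is $k/m$).** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Whenever $m\ge2$ and $C\log m\le k\le m/C$, there are an environment $\tau$ of noise-free binary tasks and an algorithm $A$ with*
$$
er_k(A,\tau)\le m^{-2},\qquad \mathrm{col}_{m+1}(\tau)\le m^{-2},
$$
*such that every prior $P$, with every monotone base learner, satisfies*
$$
er_m(P,\tau)\ \ge\ (1-\eta)\,\frac km .
$$

The bound holds for all priors, and hence for all hyper-posteriors, however many tasks were used to learn them. A meta-learner that selects an algorithm has no such floor. There are finitely many deterministic algorithms for samples of size $k$, so validation on enough tasks finds one that is nearly as good as $A$.

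### 3.3 Repeated Inputs

The collision term in (1) cannot be dropped either.

**Theorem 3 (Failure of simulation).** *Let $m\ge1$, and consider either of the following cases.*

*(a) $L=4$, and the base learner is any $Q_\beta$, with $\beta\in[0,\infty]$ chosen before the new task is drawn.*

*(b) $L=\lceil\log_2(m+1)\rceil+4$, and the base learner is any monotone one.*

*There are an environment $\tau$ of noise-free binary tasks and an algorithm $A$ with*
$$
er_k(A,\tau)\le L\,e^{-k/(3L)}\qquad\text{for all }1\le k\le m,
$$
*such that $er_m(P,\tau)\ge 1/50$ for every prior $P$ and every such base learner.*

In case (a), the algorithm reaches error $1/100$ with $72$ examples, while $m$ may be as large as we like. In case (b), it needs $O(\log m\log\log m)$ examples. Thus even arbitrary tuning of the temperature leaves an almost exponential gap.

### 3.4 Restricted Posteriors

Amit & Meir (2018) minimize an objective of the form
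$$
\widehat{er}(Q,S)+\sqrt{\frac{D(Q\|P)+b}{2(m-1)}} \tag{2}
$$
over factorized Gaussians only, so their base learner need not be monotone. Suppose that the posterior family contains $P$ and that $0\le b\le2(m-1)$. For larger $b$ the bound is vacuous. Comparing the minimizer with $Q=P$ gives
$$
D(Q\|P)\le2(m-1)+2\sqrt{2(m-1)b}\le6m .
$$
This remains true for any training loss with values in $[0,1]$. A standard Fano argument then covers this case.

**Proposition 4 (Bounded divergence).** *The environments in Theorems 2 and 3 can be chosen so that the same lower bounds also hold for every base learner that always satisfies $D(Q(S,P)\|P)\le6m$.*

The proof also shows that the factor $\log|\mathcal X|$ in $\beta_0$ is necessary. Thus a prior can hold knowledge that a minimizer of (2) is unable to use.

## 4 Constructions

### 4.1 Prior Model

This section defines the hyper-posterior of Theorem 1. It uses two known ideas: ordering the domain so that a sequence of mistakes can be decoded (Floyd & Warmuth, 1995), and erring on purpose in order to record information (Abbe & Sandon, 2020).

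Let $B=\lceil m(m+1)/\eta\rceil$. Independently for each input $x$, draw a uniform *priority* $\pi(x)\in[B]$ and a uniform *default label* $g(x)\in\mathcal Y$. Also draw and fix the random seed of $A$. These choices determine a prior, and $\mathcal Q$ is the law of that prior. The prior is defined through two kinds of *programs*, each with a hypothesis and a cost.

- A *short program* is a set $T$ of fewer than $k$ examples with distinct inputs. Its hypothesis is $g$, overwritten by the labels in $T$. Its cost is $|T|$.
- A *long program* is a pair $(T,R)$. Here $T$ is a sequence of $k$ examples with strictly increasing priorities, the last of which is denoted $\pi_T$, and $R$ is a set of at most $m$ examples with distinct inputs. On inputs of priority at most $\pi_T$, the hypothesis is $g$ overwritten by $T$. On all other inputs, it is $A(T)$ overwritten by $R$. Its cost is $(m+1)(B+1-\pi_T)+|R|$.

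The prior draws a program with probability proportional to $e^{-\lambda\cdot\text{cost}}$ and returns its hypothesis. We set
$$
\lambda=\log(2/\eta)+2m\log(|\mathcal Z|+1),\qquad \beta_0=\lambda(m+1)(B+1).
$$
The cost favors following $g$ up to as high a priority as possible. We will show that this forces $T$ to be a random subsample of the data.

### 4.2 Environment Model

One family of environments gives all the lower bounds. Its parameters are positive integers $a$ and $L$, a number $\rho\in(0,1/2)$, and a large integer $N$. The input space is a disjoint union $U\cup V$ with $|U|=|V|=N$, and the labels are $0$ and $1$. There are $M=N^{a+2}$ equally likely tasks.

Fix functions $f_1,\dots,f_M:V\to\{0,1\}$ with the following property:
$$
\text{every hypothesis disagrees with }f_\theta\text{ on fewer than }N/4\text{ points for at most }6\text{ values of }\theta. \tag{3}
$$
Such functions exist for large $N$ by Lemma 3. Fix also a *table* $(u_{\theta,l})\in U^{M\times L}$, with one row for each task. Task $\theta$ generates an example as follows.

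- With probability $1-2\rho$ it gives a *decoy* $(u,0)$, with $u$ uniform in $U$.
- With probability $\rho$ it gives a *clue* $(u_{\theta,l},0)$, with the index $l$ uniform in $[L]$.
- With probability $\rho$ it gives a *query* $(v,f_\theta(v))$, with $v$ uniform in $V$.

For a typical table, $a+3$ clues identify the task. The labels of the queries carry at most $m$ bits, which is far too few. A hypothesis can react to a clue only by labeling it wrongly, and without knowing the task it cannot tell clues from decoys.

For $\delta\in(0,1)$, call $h$ *successful* for $\theta$ if it labels at most $\delta N$ points of $U$ with $1$ and disagrees with $f_\theta$ on fewer than $N/4$ points of $V$. An unsuccessful hypothesis has error at least
$$
\min\{(1-2\rho)\delta,\ \rho/4\}. \tag{4}
$$
Let $s_k$ be the number of different clue indices in $k$ examples. For $1\le t\le a$, define
$$
p(s)=\binom st\,\delta^t\Big/\binom at .
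$$

**Proposition 5 (Hard environments).** *Fix $m$, $\rho$, $\delta$ and $1\le t\le a$, and let $L$ be either $a+3$ or $\lceil\log N\rceil$. For large $N$ there is a table with the following properties, where $o(1)\to0$ as $N\to\infty$, uniformly over priors and base learners.*

*(a) All but an $o(1)$ fraction of the rows have distinct entries. Some algorithm $A$ satisfies $er_k(A,\tau)\le\mathbb P(s_k<a+3)+o(1)$ for all $k\le m$.*

*(b) For every prior and every fixed $\beta\in[0,\infty]$, a hypothesis drawn from the Gibbs posterior is successful with probability at most $\mathbb E\,p(s_m)+o(1)$.*

*(c) For every prior and every monotone base learner, a hypothesis drawn from the posterior is successful with probability at most $(m+1)\,\mathbb E\,p(s_m)+o(1)$.*

*The probabilities in (b) and (c) are over the task, a sample of size $m$, and the hypothesis.*

The quantity $p(s)$ is a standard bound on the probability that at least $a$ out of $s$ random points fall in a fixed set of measure $\delta$ (Schmidt et al., 1995). It therefore bounds the success of the naive strategy, which errs on a fixed $\delta$-fraction of $U$ and waits for clues to land there. Proposition 5 extends this bound to all priors.

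## 5 Discussion and Future Work

For classification without repeated inputs, a prior can carry any learning algorithm at an additive price of $k/m$, and in general at no lower price. With repeated inputs, some algorithms cannot be carried at all. The obstruction in both cases is information about the task that lies in the input distribution. This supports letting the prior depend on the new task's inputs, or transferring an algorithm directly.

The results have limits. The hard environments are random constructions on input spaces much larger than the sample, and the prior of Theorem 1 is not a practical method. Theorems 2 and 3 concern training with the zero-one loss. With a finer loss, a hypothesis can react to an input without misclassifying it, and then only Proposition 4 applies. We also evaluate a draw from the posterior, as the definition of the transfer error requires, and make no claim about its majority vote.

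Several questions remain open. First, the exact price at intermediate temperatures is unknown. Second, Theorem 2 does not cover $k\ll\log m$. Third, it would be useful to measure how large the gap is in natural environments such as permuted pixels.

## A Supplementary Material

### A.1 Proof of the Upper Bound

We prove Theorem 1 in two steps. The first identifies the program on which the posterior concentrates, and the second bounds its error.

Fix a task and the seed of $A$. Let $z_i=(x_i,y_i)$, $i\in[m+1]$, be independent examples, where $S=(z_1,\dots,z_m)$ and $z_{m+1}$ is the test example. Call $z_i$ *marked* if $g(x_i)\ne y_i$. Let $G$ be the event that the $m+1$ inputs are distinct and have distinct priorities. Given distinct inputs, $G$ fails with probability at most $\binom{m+1}2/B\le\eta/2$.

**First step.** We show that on $G$ there is a unique cheapest program consistent with $S$.

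Suppose that $S$ has fewer than $k$ marked examples. A consistent short program must contain all of them, and the program containing exactly these is consistent. Every long program costs at least $m+1$, so this short program is the unique cheapest.

Otherwise no short program is consistent. Let $T^*$ list the $k$ marked examples of $S$ with the smallest priorities, in increasing order. In a consistent long program, $T$ contains every marked example of $S$ with priority at most $\pi_T$. If $\pi_T>\pi_{T^*}$, then $T$ contains all of $T^*$ in addition to its own last element, which is impossible. Hence $\pi_T\le\pi_{T^*}$, with equality only for $T=T^*$.

The program $(T^*,R)$ is consistent exactly when $R$ agrees with $S$ on their common inputs of priority above $\pi_{T^*}$, and contains the set $R^*$ of all examples of $S$ above that priority which $A(T^*)$ misclassifies. Lowering $\pi_T$ adds at least $m+1>|R^*|$ to the first term of the cost. So $(T^*,R^*)$ is the unique cheapest consistent program.

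Let $c^*$ be the cheapest cost, so that $c^*+1\le(m+1)(B+1)$. The Gibbs posterior is the law of the hypothesis of a program drawn with weight $\exp(-\lambda\cdot\text{cost}-\beta\ell_S)$. The cheapest consistent program has weight $e^{-\lambda c^*}$. Every other program has weight at most $e^{-\lambda(c^*+1)}$, either because it costs more or because it errs and $\beta\ge\beta_0$. There are at most $(|\mathcal Z|+1)^{2m}$ programs. By the choice of $\lambda$, the other programs have total posterior probability at most $\eta/2$.

**Second step.** Given examples with distinct inputs, the pairs (priority of $x_i$, mark of $z_i$) are i.i.d., and their law does not depend on the examples. When the inputs are not distinct, replace these pairs by fresh draws from the same law. This changes nothing on $G$, and it makes the pairs i.i.d. and independent of $(z_1,\dots,z_{m+1})$.

On $G$, the cheapest program can misclassify $z_{m+1}$ in two ways.

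The first is that it predicts with $g$. Then $z_{m+1}$ is marked, and fewer than $k$ marked indices have a smaller priority. When the priorities are distinct, at most $k$ of the $m+1$ indices have this property. By symmetry, this case has probability at most $k/(m+1)$.

The second is that it predicts with $A(T^*)$. The indices that form $T^*$, and their order, are determined by the priorities and marks alone. Given these, $T^*$ and $z_{m+1}$ are $k+1$ independent examples. So this case has probability at most the expected error of $A$ with $k$ examples.

Adding the two cases, the probability of $G^c$ and the posterior probability of the other programs, and then averaging over the task and the seed, gives (1). The case $\beta=\infty$ follows by taking a limit. ∎

### A.2 Proof of Proposition 5

Let $\mu$ be the uniform measure on $U^s$. A *$\delta$-box* is a product $A_1\times\dots\times A_s$ with $|U\setminus A_i|\le\delta N$ for all $i$. Lemma 2 below assigns to each list $\mathcal C$ of $\delta$-boxes a set $W(\mathcal C)$ with two properties.

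- $\mu(W(\mathcal C))\le p(s)+o(1)$.
- Every list of $\delta$-boxes has a sublist $\mathcal C$ of length at most $N^a$ such that, for each point covered by the list, either the first box containing the point is in $\mathcal C$ or the point is in $W(\mathcal C)$.

**First step: choosing the table.** Draw the entries of the table independently and uniformly from $U$. For $\Lambda\subseteq[L]$, write $u_\theta^\Lambda=(u_{\theta,l})_{l\in\Lambda}$. Call $\Theta\subseteq[M]$ a *label class* if it is the set of all $\theta$ for which $f_\theta$ takes prescribed values on at most $m$ prescribed points. We require that
$$
\big|\{\theta\in\Theta:\ u_\theta^\Lambda\in W(\mathcal C)\}\big|\ \le\ |\Theta|\,\mu(W(\mathcal C))+MN^{-1/4} \tag{5}
$$
for every $\Lambda$ with $|\Lambda|\le m$, every label class $\Theta$, and every list $\mathcal C$ of at most $N^a$ $\delta$-boxes in $U^\Lambda$.

The vectors $u_\theta^\Lambda$ are independent and uniform, and neither $\Theta$ nor $W(\mathcal C)$ depends on the table. By Hoeffding's inequality, one instance of (5) fails with probability at most $\exp(-2MN^{-1/2})=\exp(-2N^{a+3/2})$. The number of instances is at most
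$$
2^L\,(2N+1)^m\,(2^{mN}+1)^{N^a}=\exp\big(O(N^{a+1})\big).
$$
So all of them hold with probability $1-o(1)$.

Call a task $\theta$ with a sample of size $m$ *ambiguous* if row $\theta$ has a repeated entry, or if another row contains $a+3$ distinct inputs of the sample. The other rows are independent of the sample. Over a random table, task and sample, ambiguity therefore has probability at most
$$
L^2/N+M\,m^{a+3}(L/N)^{a+3}=o(1).
$$
By Markov's inequality, for at least half of the tables its probability is at most twice this value. Fix such a table that also satisfies (5).

The algorithm $A$ looks for a row $\theta'$ that contains $a+3$ distinct inputs of its sample. If it finds one, it predicts $0$ on $U$ and $f_{\theta'}$ on $V$, and otherwise it predicts arbitrarily. On the first $k$ examples of an unambiguous sample with $s_k\ge a+3$, it finds the true task and has zero error. This proves (a).

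**Second step: filters.** A *filter* is a list of pairs $(h,F)$ with $h\in\mathcal H$ and $F\subseteq[m]$. A pair *accepts* a sample if $h$ is correct at all positions outside $F$. The filter outputs the hypothesis of the first accepting pair, and outputs nothing if there is none. Repeated pairs can be deleted, so we may take the list to be finite. We claim that, uniformly over filters,
$$
\mathbb P(\text{the filter outputs a successful hypothesis})\le\mathbb E\,p(s_m)+o(1). \tag{6}
$$

Condition on the type of each example, the inputs of the decoys and queries, and the indices of the clues. All of these are independent of $\theta$. Let $\Lambda$ be the set of clue indices that occur, so that $|\Lambda|=s_m$. The labels of the queries partition $[M]$ into at most $2^m$ label classes. Fix one class $\Theta$. Within it, the sample depends on $\theta$ only through $u_\theta^\Lambda$.

Delete each pair whose hypothesis labels more than $\delta N$ points of $U$ with $1$, or errs on a decoy or query outside $F$. Each remaining pair accepts exactly when $u_\theta^\Lambda$ lies in a certain $\delta$-box. The side of this box at index $l$ is $U$ if all positions that carry clue $l$ belong to $F$, and it is $U\cap h^{-1}(0)$ otherwise. Let $\mathcal C$ be the sublist that Lemma 2 provides for this list of boxes.

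Suppose that the filter's output is successful for $\theta\in\Theta$. Then its pair was not deleted, and its box is the first one containing $u_\theta^\Lambda$. So either this pair is one of the at most $N^a$ pairs selected in $\mathcal C$, or $u_\theta^\Lambda\in W(\mathcal C)$. By (3) and (5), the number of such $\theta$ is at most
$$
6N^a+|\Theta|\big(p(s_m)+o(1)\big)+MN^{-1/4}.
$$
Summing over the classes and dividing by $M$ gives at most $p(s_m)+o(1)+2^m(6N^{-2}+N^{-1/4})$. Removing the conditioning proves (6).

**Third step: from filters to posteriors.** Let $\beta<\infty$. Draw pairs $(h_i,F_i)$, $i=1,2,\dots$, independently of each other and of the task and sample. Here $h_i\sim P$, and $F_i$ contains each position independently with probability $e^{-\beta}$. Given $h_i$ and $S$, the pair accepts with probability $e^{-\beta\ell_S(h_i)}$. By rejection sampling, the output of this random filter has law $Q_\beta(S,P)$. Averaging (6) proves (b) for finite $\beta$, and a limit gives $\beta=\infty$.

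For $j\in\{0,\dots,m\}$, let $P_{S,j}$ be $P$ conditioned on $\ell_S(h)\le j$, or the zero measure if that event has probability zero. Draw $h_1,h_2,\dots$ independently from $P$, and list each of them in turn with all sets $F$ of size $j$. The output of this random filter has law $P_{S,j}$.

A non-negative, non-increasing function on $\{0,\dots,m\}$ is a non-negative combination of the indicators of $\{0,\dots,j\}$. So a monotone posterior is a convex combination of the $P_{S,j}$. Whatever the weights are,
$$
Q(S,P)(h)\le\sum_{j=0}^mP_{S,j}(h)\qquad\text{for all }h .
$$
Applying (6) to each of the $m+1$ terms proves (c). ∎

### A.3 Proofs of the Lower Bounds

**Proof of Theorem 2.** Set $\rho=\eta/8$ and $C=6/\rho^3$. The assumptions give $m\ge C$ and $\rho^2k\ge3$. Apply Proposition 5 with
$$
a=\lfloor(1-2\rho)\rho k\rfloor,\qquad t=\lfloor\rho^2k\rfloor,\qquad \delta=(1-5\rho)\frac km,\qquad L=\lceil\log N\rceil .
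$$

If a row has distinct entries, each input has probability at most $\rho/L+1/N$ in its task. Hence $\mathrm{col}_{m+1}(\tau)=o(1)$.

Except with probability $k^2/L=o(1)$, the variable $s_k$ equals the number of clues, which is $\mathrm{Bin}(k,\rho)$. Since $a+3\le(1-\rho)\rho k$, the Chernoff bound gives
$$
er_k(A,\tau)\le e^{-\rho^3k/2}+o(1)\le m^{-3}+o(1).
$$
For large $N$, both this error and the collision probability are at most $m^{-2}$.

Next, $s_m$ is at most the number of clues, so $\mathbb E\binom{s_m}t\le\binom mt\rho^t\le(m\rho)^t/t!$. Also $\binom at\ge(a-t+1)^t/t!$ and $a-t+1\ge(1-3\rho)\rho k$. Using $t\ge\rho^2k/2$, we obtain
$$
\mathbb E\,p(s_m)\le\Big(\frac{1-5\rho}{1-3\rho}\Big)^t\le(1-2\rho)^t\le e^{-\rho^3k}\le m^{-6}.
$$
By part (c), for large $N$ the probability of success is at most $1/m\le\rho$. Since $\delta\le1/C\le\rho/4$, (4) gives
$$
er_m(P,\tau)\ge(1-\rho)(1-2\rho)(1-5\rho)\frac km\ge(1-\eta)\frac km. \qquad∎
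$$

**Proof of Theorem 3.** Apply Proposition 5 with $\rho=1/3$, $\delta=1/8$ and $t=a=L-3$. For $1\le k\le m$,
$$
\mathbb P(s_k<L)\le L\Big(1-\frac1{3L}\Big)^k<L\,e^{-k/(3L)}.
$$
The last inequality is strict, so for large $N$ it absorbs the $o(1)$ term. This gives the claim about $A$.

Since $s_m\le a+3$ and $\binom{a+3}{a}\le4^a$, we have $p(s_m)\le2^{-a}$. In case (a) of the theorem, $a=1$. In case (b), $(m+1)2^{-a}\le1/2$. By parts (b) and (c) of Proposition 5, respectively, the probability of success is at most $1/2+o(1)$. By (4), an unsuccessful hypothesis has error at least $1/24$. The transfer error is thus at least $1/48-o(1)$, which exceeds $1/50$ for large $N$. ∎

**Proof of Proposition 4.** Suppose that $D(Q(S,P)\|P)\le K$ always. By convexity, the joint law of $(\theta,h)$ has divergence at most $K$ from the product of the uniform law on $[M]$ and $P$. Let $q$ be the probability that $h$ disagrees with $f_\theta$ on fewer than $N/4$ points. Under the product law, this event has probability at most $6/M$ by (3). The data-processing inequality gives
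$$
q\log(M/6)\le K+\log2 .
$$
For $K=6m$ and large $N$ we get $q\le1/2$, so the transfer error is at least $\rho/8$. This is at least $k/m$ in Theorem 2, and it equals $1/24$ in Theorem 3. ∎

A Gibbs posterior satisfies $D(Q_\beta\|P)\le\beta m$. In the environment of Theorem 2, the same inequality therefore shows that error below $\rho/8$ requires $\beta=\Omega(\log|\mathcal X|/m)$.

### A.4 Technical Lemmas

Fix $s\ge0$, $\delta\in(0,1)$ and $1\le t\le a$. Call a subset of $U^s$ *light* if its measure is less than $N^{-a}$. In a list of boxes $B_1,B_2,\dots$, the *cell* of $B_j$ is $B_j\setminus\bigcup_{i<j}B_i$.

**Lemma 1.** *In any list of $\delta$-boxes in $U^s$, the light cells have total measure at most $p(s)+o(1)$, where $o(1)\to0$ as $N\to\infty$, uniformly over lists.*

The dimension count in the second step of the proof is a special case of the skew two-families theorem of Alon (1985). We include its short proof.

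*Proof.* The case $s=0$ is trivial, so let $s\ge1$. Append $U^s$ to the list, so that the cells partition $U^s$. For $u\in U^s$ and $I\subseteq[s]$, let $r_I(u)>0$ be the probability that $u$ stays in its cell when the coordinates in $I$ are resampled uniformly. Put $\gamma=N^{-1/(2s)}$. Call $I$ *rigid at $u$* if $r_J(u)<\gamma$ for every nonempty $J\subseteq I$. Subsets of rigid sets are rigid.

*First step: almost every point in a light cell has a rigid set of size at least $a$.*

Let $I$ and $J$ be disjoint, and fix the coordinates outside $I\cup J$. Let $\Omega\subseteq U^I\times U^J$ be the section of a cell, with measure $\omega>0$. At $(v,v')\in\Omega$ we have $r_{I\cup J}=\omega$, while $r_I$ is the measure of the slice of $\Omega$ at $v'$, and $r_J$ is the measure of its slice at $v$. Each of these two slice functions has mean $\omega$. Extending the integral from $\Omega$ to $U^I\times U^J$ gives
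$$
\int_\Omega\frac{r_I\,r_J}{r_{I\cup J}}\le\frac{\omega\cdot\omega}{\omega}=\omega .
$$
Summing over the cells and averaging over the fixed coordinates yields $\mathbb E_\mu[r_Ir_J/r_{I\cup J}]\le1$. By Markov's inequality and a union bound, outside a set of measure at most $3^s\gamma$,
$$
r_{I\cup J}(u)\ge\gamma\,r_I(u)\,r_J(u)\qquad\text{for all disjoint }I,J. \tag{7}
$$

Let $u$ satisfy (7). Take a maximal family of disjoint nonempty sets $J$ with $r_J(u)\ge\gamma$, and let $T$ be the complement of their union. By maximality, $T$ is rigid at $u$. The family has at most $s$ members, so (7) gives $r_{[s]\setminus T}(u)\ge\gamma^{2s}=1/N$. The cell of $u$ therefore has measure at least
$$
N^{-|T|}\,r_{[s]\setminus T}(u)\ge N^{-|T|-1}.
$$
If this cell is light, then $|T|\ge a$.

*Second step: a fixed set $I$ of size $t$ is rigid with probability at most $\delta^t+o(1)$.*

Let $w=\lceil\log N\rceil$ and $\epsilon=w^{-1/4}$. Draw the coordinates outside $I$ uniformly. For each $i\in I$, draw independent uniform values $v_{i,1},\dots,v_{i,w}\in U$. Each $\alpha\in[w]^I$ then defines a uniformly distributed point $u(\alpha)$, whose $i$-th coordinate is $v_{i,\alpha_i}$ for $i\in I$.

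Let $B(\alpha)$ be the first box containing $u(\alpha)$. Let $E_i(\alpha)$ be the set of $l\in[w]$ for which $v_{i,l}$ is outside the $i$-th side of $B(\alpha)$. Call $\alpha$ *good* if both of the following hold:

- no $\alpha'\ne\alpha$ has $u(\alpha')$ in the cell of $u(\alpha)$;
- $|E_i(\alpha)|\le(\delta+\epsilon)w$ for every $i\in I$.

Given $u(\alpha)$, the values $v_{i,l}$ with $l\ne\alpha_i$ are still independent and uniform. So each $u(\alpha')$ with $\alpha'\neq\alpha$ is a resampling of $u(\alpha)$ on a nonempty subset of $I$. If $I$ is rigid at $u(\alpha)$, the first condition therefore fails with probability at most $w^t\gamma$. By Hoeffding's inequality, the second fails with probability at most $te^{-2\epsilon^2w}$. Hence
$$
\mathbb P(\alpha\text{ is good})\ge\mu(I\text{ is rigid})-w^t\gamma-te^{-2\epsilon^2w}. \tag{8}
$$

We now bound the number of good indices, for any outcome of the draws. For good $\alpha$, define the real polynomial
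$$
\Phi_\alpha(y)=\prod_{i\in I}\ \prod_{l\in E_i(\alpha)}(y_i-l).
$$
Then $\Phi_\alpha(\alpha')\ne0$ exactly when $u(\alpha')\in B(\alpha)$. Different good indices lie in different cells, so we can order them by the position of their boxes in the list. We have $\Phi_\alpha(\alpha)\ne0$, and $\Phi_\alpha(\alpha')=0$ whenever $\alpha'$ comes after $\alpha$. The polynomials are therefore linearly independent. Each has degree at most $(\delta+\epsilon)w$ in each variable, so there are at most $((\delta+\epsilon)w+1)^t$ good indices. Averaging (8) over the $w^t$ indices gives
$$
\mu(I\text{ is rigid})\le(\delta+\epsilon+1/w)^t+w^t\gamma+te^{-2\epsilon^2w}=\delta^t+o(1).
$$

*Conclusion.* A point that satisfies (7) and lies in a light cell has at least $\binom at$ rigid sets of size $t$. The expected number of rigid sets of size $t$ is at most $\binom st(\delta^t+o(1))$. So the light cells have total measure at most $p(s)+o(1)+3^s\gamma=p(s)+o(1)$. ∎

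The next lemma replaces an arbitrary list by a short one, which makes the union bound in (5) possible. The use of a short greedy fingerprint follows the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

Let $\mathcal C=(C_1,\dots,C_n)$ be a list of $\delta$-boxes, and write $C_{\le i}=C_1\cup\dots\cup C_i$, with $C_{\le0}=\emptyset$. Let $\mathcal B_i$ be the family of all $\delta$-boxes $B$ for which $B\setminus C_{\le i}$ is light. Define
$$
W(\mathcal C)=\bigcup_{i=0}^n\ \bigcup_{B\in\mathcal B_i}\big(B\setminus C_{\le i}\big).
$$

**Lemma 2.** *(a) $\mu(W(\mathcal C))\le p(s)+o(1)$, uniformly over $\mathcal C$.*

*(b) Every finite list of $\delta$-boxes has a sublist $\mathcal C$ of length at most $N^a$ with the following property. For each point $u$ covered by the list, either the first box containing $u$ is selected in $\mathcal C$, or $u\in W(\mathcal C)$.*

*Proof.* (a) Form the list $\mathcal B_0,C_1,\mathcal B_1,\dots,C_n,\mathcal B_n$, with each family in an arbitrary order. Let $u\in B\setminus C_{\le i}$ with $B\in\mathcal B_i$. The first box of this list that contains $u$ comes no later than $B$, and it is none of $C_1,\dots,C_i$. So it is some $B'\in\mathcal B_j$ with $j\le i$. Its cell is contained in $B'\setminus C_{\le j}$ and is therefore light. Thus $W(\mathcal C)$ lies in the light cells of a single list, and Lemma 1 applies.

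(b) Scan the list, and select a box whenever its part outside the previously selected boxes is not light. Each selection adds measure at least $N^{-a}$, so at most $N^a$ boxes are selected. Suppose that the first box $B$ containing $u$ is not selected, and let $C_1,\dots,C_i$ be the boxes selected before it. Then $B\in\mathcal B_i$ and $u\notin C_{\le i}$, so $u\in W(\mathcal C)$. ∎

**Lemma 3.** *For fixed $a$ and large $N$, there are functions $f_1,\dots,f_M$ satisfying (3).*

*Proof.* This is the usual Johnson bound argument. Identify binary functions on $V$ with sign vectors, under the inner product $\langle f,f'\rangle=\frac1N\sum_vf(v)f'(v)$. For independent uniform functions, all pairwise inner products are at most $1/8$, except with probability at most $M^2e^{-N/128}<1$. Fix such functions.

Suppose that $h$ disagrees with each of $j\ge1$ of them on fewer than $N/4$ points, and let $f$ be the sum of these $j$ sign vectors. Then $\langle h,f\rangle>j/2$. By the Cauchy–Schwarz inequality,
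$$
j^2/4<\langle f,f\rangle\le j+j(j-1)/8,
$$
which gives $j\le6$. ∎
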